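# On the Existence and Size of Necessary and Sufficient Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Wang, Jordan and Song proposed to shrink a large causal graph by keeping the features with a high probability of causation (POC) for an outcome. A POC scores one feature at a time, so it is unclear whether the retained features are jointly sufficient. We settle this for discrete structural causal models with arbitrary mechanisms and unbounded degrees, under an overlap condition.

Suppose the features form $D$ tiers and their POCs sum to at most $K$. We prove that thresholding the POCs gives a graph, of size independent of the number $p$ of features, that approximately preserves both prediction and the effects of interventions on a bounded number of features. The required size is a *tower of exponentials of height exactly $D$*, with a power of $K$ on top. The case $D=1$ is Friedgut's junta theorem. The lower bound holds even if $K$ bounds the expected number of actual causes, and it shows that POC screening can fail completely at depth $\log^* p$. We also show that causal effects can replace POCs when they are taken to an interaction order that is a tower of height $D-1$, and that this height is necessary. Finally, given the tiers, such a graph can be learned from $O(\log p)$ observations with no spurious feature selected.

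## 1 Introduction

An outcome is often studied together with a very large number of features, most of which matter little. Cai et al. [1] introduced the *necessary and sufficient causal graph* to describe the part of the system that matters, and proposed to find it through *probabilities of causation*. The marginal POC of a binary feature, summed over outcome values, is the probability that switching the feature would change the outcome.

One half of this proposal is immediate: a feature with positive POC is an ancestor of the outcome. The other half is sufficiency. In a dense network every feature may be an ancestor, so a small graph must discard many true causes. Each of them is negligible alone, yet together they might determine the outcome or confound the retained features. Majority vote shows that some condition is needed. The natural one is a *budget*, which asks that the POCs sum to at most $K$. For binary features, this says that a unit has at most $K$ but-for causes on average. Different units may have different causes.

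We ask whether a bounded budget forces a small sufficient graph, and whether POCs find it. We also address a question left open in [1], namely how POCs compare with the causal effects that are used in their place. Write $\exp_0(x)=x$ and $\exp_{D+1}(x)=e^{\exp_D(x)}$. Our results are as follows.

- **POC screening is sufficient.** In a network with $D$ tiers, the features whose POC exceeds a threshold independent of $p$ form an approximately sufficient graph with at most $\exp_D(K^{O(1)})$ nodes. No linearity, sparsity, faithfulness or monotonicity is assumed (Theorem 4.3).
- **The tower is unavoidable.** Some networks have no sufficient graph with fewer than $\exp_D(cK^{1/3})$ nodes, however it is selected. Causal effects can stand in for POCs at interaction order $\exp_{D-1}(K^{O(1)})$, and can fail at order $\exp_{D-1}(cK^{1/3})$ (Theorems 4.3 and 4.6).
- **The graph is learnable.** POCs are not identified from data. Nevertheless, $O(\log p)$ observations suffice to find a sufficient graph in which every node has a POC bounded away from zero (Theorem 5.1).

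### 1.1 Related Works

Work on *probabilities of causation* begins with Pearl [2] and Tian and Pearl [3], and Wang and Jordan [4] use them to assess representations. Recent papers give sharp bounds for multivalued variables [5] and combine POCs with the witness sets of actual causation [6, 7]. These works concern the value of a score. We study what the scores imply about the selected set as a whole.

Work on *targeted causal structure learning* includes Markov blanket discovery [8] and targeted model reduction [9]. High-dimensional guarantees typically assume linear equations and bounded in-degree [10, 11]. The consistency theorem in [1] assumes a linear Gaussian model and a consistently estimated ordering. Here the existence of a small graph is a conclusion.

Our closest predecessors are in the theory of *influences* [12]. For independent binary features, a POC is an influence. Friedgut's theorem [13] then says that a function of total influence $K$ is close to a function of $e^{O(K)}$ coordinates, and Hatami [14] treats general product spaces. For dependent coordinates, influence inequalities are known for monotonic measures [15] and for rapidly mixing Markov random fields of bounded degree [16].

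The product-space theorems can be applied to the exogenous noises of a causal model, but they then give functions of unobserved variables. With bounded in-degree, one can return to observed variables by adding the parents of the selected features. Theorem 4.6 shows that in general this return costs a tower.

Our one-tier estimate adapts the entropy method of Falik and Samorodnitsky [17] and Rossignol [18]. The bottom tier of our lower bound is a variant of the tribes function [19], and our estimator uses sequential regression [20, 21]. To our knowledge, the theorem for dependent tiers and the construction that matches its height are new.

## 2 Framework

**Graph terminology.** The features $Z=(Z_1,\dots,Z_p)$, $p\ge2$, take values in finite sets. They are partitioned into *tiers* $V_1,\dots,V_D$ and numbered tier by tier. Every edge between features goes to a strictly later tier. Such a partition exists exactly when no directed path contains more than $D$ features. An example with $D=3$ is genotypes, transcripts and proteins. The structural causal model is

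$$
Z_i=h_i\big(Z_{V_1\cup\dots\cup V_{\ell-1}},U_i\big)\quad(i\in V_\ell),\qquad Y=h_Y(Z,U_Y)\in[0,1].
$$

The mechanisms and noise spaces are arbitrary. A feature may depend on all earlier tiers, and $Y$ may depend on all features.

**Notations and assumptions.** An intervention $\omega$ assigns values to a set of features, whose size we denote by $|\omega|$. We write $Z^\omega$ and $Y^\omega$ for the potential values, and $(j=a,\omega)$ for the intervention that also sets $Z_j=a$. Prefixes are written $Z_{\le t}$ and $Z_{<t}$. Norms refer to the observational law. We make two assumptions.

(A1) **No unmeasured confounding.** The noises $U_1,\dots,U_p,U_Y$ are independent.

(A2) **Counterfactual overlap.** For some $\alpha\in(0,1/2]$, every feature $i$ and each of its values $a$ satisfy $\mathbb P\{h_i(\cdot,U_i)\equiv a\}\ge\alpha$.

For a binary feature, (A2) says that always-takers and never-takers each make up at least a fraction $\alpha$ of the units. It implies ordinary overlap, $\mathbb P(Z_i=a\mid Z_{<i})\ge\alpha$, so each feature has at most $1/\alpha$ values.

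The two notions of overlap coincide for monotone binary mechanisms. They also coincide for *threshold models* $Z_i=\mathbf 1\{U_i\le q_i\}$, where $U_i$ is uniform and $q_i$ is any function of the earlier tiers. Logit and probit models are of this form. We impose no overlap condition on $Y$.

## 3 Necessary and Sufficient Causal Graphs

In [1], sufficiency is an exact equality of factorizations, which keeps every ancestor of $Y$. We need an approximate notion.

For a set $S$ of features, the *reduced graph* $\mathcal G_S$ is the Bayesian network obtained by factorizing the observational law of $(Z_S,Y)$ in the given order. An analyst who treats $\mathcal G_S$ as the whole causal system would ignore interventions outside $S$ and apply the truncated factorization inside $S$. For an intervention $\omega$ on a set $W$, the resulting mean outcome is

$$
\mu_S(\omega)=\mathbb E\Bigg[Y\prod_{i\in S\cap W}\frac{\mathbf 1\{Z_i=\omega_i\}}{\mathbb P(Z_i=\omega_i\mid Z_{S\cap[1,i)})}\Bigg].
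$$

**Definition 3.1 (Sufficient graph).** A set $S$, or its graph $\mathcal G_S$, is *$(\varepsilon,r)$-sufficient* if

1. $\|\mathbb E[Y\mid Z]-\mathbb E[Y\mid Z_S]\|_2\le\varepsilon$, and
2. $|\mathbb E Y^\omega-\mu_S(\omega)|\le\varepsilon$ for every intervention with $|\omega|\le r$.

The first condition says that the discarded features add little to prediction. The second says that they have little effect of their own and cause little confounding.

**Definition 3.2 (Necessary graph).** A set $S$ is *$\tau$-necessary* if $\pi_j\ge\tau$ for every $j\in S$, where

$$
\pi_j=\sum_{a<b}\mathbb P\big(Y^{j=a}\ne Y^{j=b}\big)
$$

is the probability of causation of $Z_j$, summed over its pairs of values.

For a binary feature and a discrete outcome, $\pi_j=\sum_y\text{M-POC}_j(y)$ in the notation of [1]. For $\tau>0$, a $\tau$-necessary set contains only ancestors of $Y$.

## 4 Probability of Causation and Causal Effects

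### 4.1 Probabilities of Causation Yield a Sufficient Graph

**Definition 4.1 (Budget).** A model has *budget* $K\ge1$ if $\sum_j\pi_j\le K$.

**Definition 4.2 (Causal effects of order $R$).** Let

$$
CE_j^R=\max_{a,b,\omega}\ \mathbb E\,\Big|\mathbb E\big[Y^{(j=a,\omega)}-Y^{(j=b,\omega)}\,\big|\,Z_{<j}\big]\Big|,
$$

where $\omega$ ranges over interventions on at most $R$ features numbered after $j$.

Order zero gives the mean absolute conditional total effect. Higher orders give controlled effects. Unlike $\pi_j$, these quantities are identified by the g-formula [20].

**Theorem 4.3 (Sufficiency of POC screening).** *Assume (A1), (A2), $D$ tiers and budget $K$. Fix $\varepsilon\in(0,1)$ and an integer $r\ge1$. Put*

$$
N=N_0=\frac{40Kr}{\varepsilon\alpha^{r}},\qquad N_{\ell+1}=\exp(N_\ell^{14}),\qquad R=\lfloor3N_{D-1}^4\rfloor,\qquad \tau=N_D^{-2},
$$

*and define*

$$
S_{\rm POC}=\{j:\pi_j\ge\tau\},\qquad S_{\rm CE}=\{j:CE_j^R\ge1/N_D\}.
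$$

*Then $S_{\rm CE}\subseteq S_{\rm POC}$, and every set containing $S_{\rm CE}$ is $(\varepsilon,r)$-sufficient. In particular, both sets are $\tau$-necessary and $(\varepsilon,r)$-sufficient. Moreover,*

$$
|S_{\rm POC}|\le\exp_D(N^{15}),\qquad R\le\exp_{D-1}(N^{15}).
$$

The proof is in Appendix A.2. None of the constants depends on $p$. The budget concerns $Y$ alone, so the mechanisms of the features may be arbitrarily complex. Replacing $Y$ by a function of $Y$ cannot increase any $\pi_j$. Hence the same set $S_{\rm POC}$ is sufficient for every event determined by $Y$.

Under monotonicity, the theorem justifies the total-effect criterion of [1] without linearity.

**Corollary 4.4.** *Suppose in addition that all variables are binary and all mechanisms are nondecreasing in the features. Then $\pi_j=TE_j:=\mathbb E Y^{j=1}-\mathbb E Y^{j=0}$, so $\{j:TE_j\ge\tau\}$ is $\tau$-necessary and $(\varepsilon,r)$-sufficient.*

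Indeed, monotonicity gives $Y^{j=1}\ge Y^{j=0}$ for every unit.

**Example 4.5 (Ordinary overlap is not enough).** Let $Z_1,\dots,Z_{p-1},U_p$ be independent fair bits. Set $Z_p=Z_1\oplus\dots\oplus Z_{p-1}\oplus U_p$ and $Y=Z_1\oplus\dots\oplus Z_p$. There are two tiers, and every conditional probability of a feature is $1/2$. Also $\pi_j=0$ for $j<p$, so the budget is $1$. Yet every proper subset of the features is independent of $Y$. Assumption (A2) excludes this perfect cancellation.

### 4.2 The Tower Is Unavoidable

One might hope that a stronger score would remove the dependence on depth, for instance a combination of the marginal and conditional POCs of [1]. Our lower bound rules out a larger class of scores.

Following [6], call a binary feature $Z_j$ an *actual cause* for a unit if flipping $Z_j$, while holding some set of other features at their factual values, changes $Y$. Holding nothing gives the event whose probability is $\pi_j$. Holding everything gives the conditional POC, summed over outcomes and averaged over observed contexts. The probability of being an actual cause is at least as large as both.

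**Theorem 4.6 (Matching lower bound).** *There are absolute constants $c,K_0>0$ with the following property. For every $D\ge1$ and $K\ge K_0$, there is a binary threshold model with $D$ tiers and $\alpha=1/4$, in which $Y$ is a Boolean function of $Z$, such that:*

*(a) The expected number of actual causes is at most $K$. In particular, the model has budget $K$.*

*(b) Every predictor of $Y$ from $Z_S$ errs with probability at least $0.49$ whenever*

$$
|S|\le\max\big\{\exp_D(cK^{1/3}),\ cp/\log^2p\big\}.
$$

*(c) The same holds for $S=\{j:CE_j^R>0\}$ whenever $R\le\exp_{D-1}(cK^{1/3})$.*

The proof is in Appendix A.3. The sets in (b) and (c) have $\mathbb E\operatorname{Var}(Y\mid Z_S)\ge0.245$, so they are not $(0.49,r)$-sufficient.

Fix $\varepsilon\le0.49$, $\alpha\le1/4$ and $r$, and let $K$ be large. The two theorems then determine the worst case up to the exponent of $K$:

$$
\text{size of the smallest sufficient graph}=\exp_D\big(K^{\Theta(1)}\big),
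$$

$$
\text{order at which causal effects can replace POCs}=\exp_{D-1}\big(K^{\Theta(1)}\big).
$$

Taking $K$ to be a large constant gives networks of depth at most $\log^*p$ in which a unit has $O(1)$ actual causes on average, while every sufficient graph has $\Omega(p/\log^2p)$ nodes.

**Example 4.7 (The secret drill).** The following picture explains why each tier costs an exponential. There are exponentially many sensors, and each raises an accidental alarm with exponentially small probability. A key, computed from earlier tiers, selects one sensor for a drill. The outcome is the parity of the number of alarms away from the drill site.

Moving the drill almost never changes the outcome, so the key has exponentially small POC. An observer who lacks the key, however, cannot reliably tell the drill from a real alarm. The key is therefore needed for prediction, and it can be exponentially more complex than the outcome at almost no cost to the budget. The proof repeats this construction on each bit of the key.

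## 5 Necessary and Sufficient Causal Structural Learning

We now observe $n$ independent copies of $(Z,Y)$ and know the tiers. Let $\mathcal J_t$ be the class of $[0,1]$-valued functions that depend on at most $J$ of the features $Z_1,\dots,Z_t$. For an intervention $\omega$ on features numbered after $t$, write $f_{t,\omega}=\mathbb E[Y^\omega\mid Z_{\le t}]$. Take $R$ and $N_D$ from Theorem 4.3.

**Step 1: Regress the outcome.** For each $0\le t\le p$, let $\hat f_{t,\emptyset}$ be a least-squares fit of $Y$ in $\mathcal J_t$.

**Step 2: Add interventions.** Proceed by induction on $|\omega|$, up to $R+1$. Write $\omega=(w=a,\omega')$, where $w$ is the first feature that $\omega$ assigns. For each $t<w$, let $\hat f_{t,\omega}$ be a least-squares fit of $\hat f_{w,\omega'}(Z_{<w},a)$ in $\mathcal J_t$.

**Step 3: Select features.** Let $\widehat{CE}_j$ be the largest sample mean of $|\hat f_{j-1,(j=a,\omega)}-\hat f_{j-1,(j=b,\omega)}|$ over $a,b$ and $|\omega|\le R$. Return $\hat S=\{j:\widehat{CE}_j\ge3/(4N_D)\}$.

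**Theorem 5.1 (Learning).** *Under the assumptions of Theorem 4.3, there are $J$ and $C$, depending only on $(D,K,\alpha,\varepsilon,r)$, such that the following holds. If $n\ge C\log(p/\delta)$, then with probability at least $1-\delta$:*

- *$\hat S$ is $(\tau/2)$-necessary and $(\varepsilon,r)$-sufficient;*
- *$|\hat f_{0,\omega}-\mathbb E Y^\omega|\le\varepsilon$ for all $|\omega|\le r$.*

*The running time is at most $np^{C}$.*

The proof is in Appendix A.4. The algorithm never estimates a propensity score, and our assumptions place no bound on the complexity of those scores.

## 6 Limitations and Future Research

The constants above are far too large for practical use. Theorem 4.6 shows that, for the size of the graph, this is inherent in the problem. Useful numerical guarantees will require restrictions on the mechanisms. We determine the height of the tower, but the exponents $1/3$ and $15$ at its top do not match.

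We also assume discrete features and no unmeasured confounding, and the learner must know the tiers. Finally, the mechanisms in our lower bound are not monotone. We do not know whether Corollary 4.4 holds with a threshold independent of depth.

## Appendix A Technical Proofs

### A.1 Notations and Two Lemmas

For a function $g$ of the features, define

$$
\partial_j^{ab}g=g(Z^{j=a})-g(Z^{j=b}),\qquad I_j(g)=\sum_{a<b}\mathbb E|\partial_j^{ab}g|,\qquad I(g)=\sum_jI_j(g).
$$

For an intervention $\omega$ on features after $t$, let

$$
g_{t,\omega}(z_{\le t})=\mathbb E\,g\big(Z^{(z_{\le t},\omega)}\big)=\mathbb E[g(Z^\omega)\mid Z_{\le t}=z_{\le t}].
$$

We regard $g_{t,\omega}$ as a function on the submodel formed by the first $t$ features. Set

$$
\kappa_j^R(g)=\max_{a,b,|\omega|\le R}\mathbb E\big|g_{j-1,(j=a,\omega)}-g_{j-1,(j=b,\omega)}\big|,
$$

where $\omega$ assigns features after $j$. For $f(z)=\mathbb E\,h_Y(z,U_Y)$, we have $f(Z)=\mathbb E[Y\mid Z]$, $I_j(f)\le\pi_j$ and $\kappa_j^R(f)=CE_j^R$.

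**Lemma A.1.** *We have $\kappa_j^R(g)\le\alpha^{-R}I_j(g)$. Moreover, for $j\le t$,*

$$
I_j(g_{t,\omega})\le\alpha^{-|\omega|}I_j(g),\qquad \kappa_j^R(g_{t,\omega})\le\kappa_j^{R+|\omega|}(g).
$$

*Proof.* Let $\omega$ assign a set $W$ with $j\notin W$. Consider the event that $h_i(\cdot,U_i)\equiv\omega_i$ for all $i\in W$. It has probability at least $\alpha^{|\omega|}$, and on it $Z^{j=a}=Z^{(j=a,\omega)}$ for every $a$. It is also independent of the vectors $Z^{(j=a,\omega)}$, which do not involve $U_W$. Hence

$$
\sum_{a<b}\mathbb E\big|g(Z^{(j=a,\omega)})-g(Z^{(j=b,\omega)})\big|\le\alpha^{-|\omega|}I_j(g).\tag{1}
$$

The first claim follows from (1) and Jensen's inequality. So does the second, because

$$
g_{t,\omega}(Z_{\le t}^{j=a})=\mathbb E[g(Z^{(j=a,\omega)})\mid U_1,\dots,U_t].
$$

The third follows from the identity $(g_{t,\omega})_{j-1,\omega'}=g_{j-1,(\omega',\omega)}$, valid when $\omega'$ assigns features in $\{j,\dots,t\}$. ∎

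Write $\operatorname{Ent}(X)=\mathbb E X\log X-\mathbb EX\log\mathbb EX$.

**Lemma A.2.** *For every nonzero real function $u$ of the features,*

$$
\|u\|_2^2\log\frac{\|u\|_2^2}{\|u\|_1^2}\ \le\ \operatorname{Ent}(u^2)\ \le\ 2\sum_j\sum_{a<b}\mathbb E(\partial_j^{ab}u)^2 .
$$

*Proof.* The left inequality is from [17]. Let $\mathbb Q$ have density $u^2/\|u\|_2^2$. Jensen's inequality gives

$$
\mathbb E_{\mathbb Q}\log u^2\ge-2\log\mathbb E_{\mathbb Q}|u|^{-1}=2\log\big(\|u\|_2^2/\|u\|_1\big).
$$

Subtract $\log\|u\|_2^2$ and multiply by $\|u\|_2^2$.

For the right inequality, first let $v\ge0$ take finitely many values, with maximum $M>0$. The function $\phi(x)=x^2\log(x^2/M^2)-x^2+M^2$ satisfies $\phi(M)=\phi'(M)=0$ and $\phi''\le4$ on $(0,M]$. The variational formula for entropy therefore gives

$$
\operatorname{Ent}(v^2)\le\mathbb E\phi(v)\le2(\max v-\min v)^2.\tag{2}
$$

Now put

$$
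v_j(a)^2=\mathbb E[u^2\mid Z_{<j},Z_j=a]=\mathbb E[u(Z^{j=a})^2\mid Z_{<j}].
$$

By telescoping, $\operatorname{Ent}(u^2)=\sum_j\mathbb E\operatorname{Ent}(v_j(Z_j)^2\mid Z_{<j})$. The triangle inequality in conditional $L^2$ gives

$$
(v_j(a)-v_j(b))^2\le\mathbb E[(\partial_j^{ab}u)^2\mid Z_{<j}].
$$

Apply (2) conditionally on $Z_{<j}$ and sum over $j$. ∎

### A.2 Proof of Theorem 4.3

**Overview of proof.** Given the earlier tiers, the features in the last tier are independent. Part 1 shows that only low-order interactions among a fixed bounded set of them matter. Part 2 expresses these interactions through controlled means, which are functions of $D-1$ tiers with a bounded budget, and applies induction. Part 3 passes from prediction to interventions.

#### Part 1: The last tier

Let $V=V_D$, and let $H$ collect the earlier tiers. For $i\in V$, let $E_i$ average over $Z_i$ under its conditional law given $H$, and let $L_i=\mathrm{Id}-E_i$. These operators are commuting orthogonal projections. They give the orthogonal Efron–Stein decomposition

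$$
g=\sum_{T\subseteq V}g_T,\qquad g_T=\prod_{i\in T}L_i\prod_{i\in V\setminus T}E_i\,g=\sum_{W\subseteq T}(-1)^{|T\setminus W|}\,\mathbb E[g\mid H,Z_W].\tag{3}
$$

**Lemma A.3.** *Let $g$ take values in $[0,1]$, with $I(g)\le K$. For an integer $k\ge1$ and $\theta\in(0,1)$, put $A=\{i\in V:I_i(g)\ge\theta\}$. Then*

$$
\sum_{|T|>k}\|g_T\|_2^2\le\frac K{k+1},\qquad \sum_{|T|\le k,\ T\not\subseteq A}\|g_T\|_2^2\le\frac{37kK}{\log(1/\theta)} .
$$

*Proof.* A feature $i\in V$ has no descendant among the features, so $|L_ig|\le\min\{1,\sum_{a<b}|\partial_i^{ab}g|\}$. Thus $\|L_ig\|_2^2\le\|L_ig\|_1\le I_i(g)$. The first bound follows from

$$
\sum_T|T|\,\|g_T\|_2^2=\sum_{i\in V}\|L_ig\|_2^2\le K.
$$

For the second bound, let $\rho=e^{-1/k}$ and

$$
u_i=\prod_{l\in V}\big(\rho\,\mathrm{Id}+(1-\rho)E_l\big)L_ig=\sum_{T\ni i}\rho^{|T|}g_T .
$$

Each factor in the product is a contraction on $L^1$, so $\|u_i\|_1\le I_i(g)$.

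We claim that, for each $\partial=\partial_j^{ab}$, the variables $\partial g_T$ are pairwise orthogonal.

- Suppose $j\notin V$. For any function $u$ and any $l\in V$, the variable $(E_lu)(Z^{j=a})$ is the integral of $u(Z^{j=a})$ over $U_l$. So the $\partial g_T$ are the Efron–Stein components of $\partial g$ with respect to the independent noises $(U_l)_{l\in V}$.
- Suppose $j\in V$. Then $\partial g_T=0$ unless $j\in T$. If $j\in T$, then $\partial g_T$ is the component of $\partial g$ indexed by $T\setminus\{j\}$.

This proves the claim. Since $xe^{-2x/k}\le k$ and $|\partial g|\le1$, we obtain

$$
\sum_{i\in V}\mathbb E(\partial u_i)^2=\sum_T|T|\rho^{2|T|}\,\mathbb E(\partial g_T)^2\le k\,\mathbb E(\partial g)^2\le k\,\mathbb E|\partial g| .
$$

Lemma A.2 now gives $\sum_i\operatorname{Ent}(u_i^2)\le2kK$.

Split the indices $i\in V\setminus A$ into two groups. Those with $\|u_i\|_2^2\le I_i(g)^{3/2}$ contribute at most $K\sqrt\theta$ to $\sum_i\|u_i\|_2^2$. For each of the others, $\|u_i\|_2^2/\|u_i\|_1^2\ge\theta^{-1/2}$, so Lemma A.2 gives $\|u_i\|_2^2\le2\operatorname{Ent}(u_i^2)/\log(1/\theta)$. Using $\sqrt\theta\log(1/\theta)\le1$, we get

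$$
\sum_{i\in V\setminus A}\|u_i\|_2^2\le K\sqrt\theta+\frac{4kK}{\log(1/\theta)}\le\frac{5kK}{\log(1/\theta)} .
$$

Every $T\not\subseteq A$ with $|T|\le k$ contributes at least $e^{-2}\|g_T\|_2^2$ to the left side. Since $5e^2<37$, the lemma follows. ∎

#### Part 2: Induction on depth

**Proposition A.4.** *Let $N=N_0\ge\max\{40,1/\alpha\}$, $N_{\ell+1}=\exp(N_\ell^{14})$ and $R_0=\sum_{\ell<D}N_\ell^4$. Consider a model with at most $D$ tiers and a function $g$ with values in $[0,1]$ and $I(g)\le N$. Then $g$ is within $1/N$ in $L^2$ of a function of the features in*

$$
\{j:\kappa_j^{R_0}(g)\ge1/N_D\}.
$$

*This set has at most $N_D^3$ elements.*

*Proof.* We allow empty tiers and induct on $D$. For $D=0$, the function $g$ is constant.

For $D\ge1$, apply Lemma A.3 with $K=N$, $k=\lfloor N^4\rfloor$ and $\theta=e^{-N^9}$. Both sums in that lemma are then at most $N^{-3}$, and $|A|\le Ne^{N^9}$. Consider the triples $(T,W,\omega)$ with $W\subseteq T\subseteq A$, $|T|\le k$, and $\omega$ an assignment on $W$. Their number is at most

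$$
(|A|+1)^k(2N)^k\le M:=\exp(2N^{13}).
$$

Let $A'=\{i\in A:\kappa_i^k(g)\ge1/N_1\}$. Take $T\subseteq A$ with $|T|\le k$ that contains some $i\notin A'$. Put $G=\mathbb E[g\mid H,Z_T]$ and $W=T\cap(i,p]$. Since the $L_l$ are projections and $|L_iG|\le1$,

$$
\|g_T\|_2^2\le\|L_iG\|_2^2\le\|L_iG\|_1 .
$$

At $Z_i=a$ and $Z_W=\omega$, the function $G$ equals $\mathbb E[g_{i-1,(i=a,\omega)}\mid H,Z_{T\cap[1,i)}]$. By Jensen's inequality,

$$
\|L_iG\|_1\le\sum_{\omega\text{ on }W}\ \sum_{a<b}\kappa_i^k(g).
$$

The total weight of all such $T$ is therefore at most $MN^2/N_1\le N^{-3}$. It follows that

$$
\tilde g=\sum_{T\subseteq A',\,|T|\le k}g_T\qquad\text{satisfies}\qquad\|g-\tilde g\|_2\le\sqrt{3N^{-3}}\le\frac1{2N}.
$$

Let $t$ be the number of features in $H$. By (3), $\tilde g$ is a signed sum of at most $M$ terms of the form

$$
\mathbf 1\{Z_W=\omega\}\,g_{t,\omega}(H),\qquad W\subseteq A',\quad|W|\le k .
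$$

Each $g_{t,\omega}$ is a $[0,1]$-valued function on $D-1$ tiers. By Lemma A.1, $I(g_{t,\omega})\le N^{k+1}\le N_1$.

Apply the induction hypothesis with $N_1$ in place of $N$. It approximates $g_{t,\omega}$ within $1/N_1$ by a function of the features $j$ with $\kappa_j^{R_0-N^4}(g_{t,\omega})\ge1/N_D$. By Lemma A.1, these features satisfy $\kappa_j^{R_0}(g)\ge1/N_D$, as do the features in $A'$. Substituting the approximations changes $\tilde g$ by at most $M/N_1\le1/(2N)$ in $L^2$. This proves the first claim.

For the size bound, note that $R_0\le2N_{D-1}^4$. Since $1/\alpha\le N_{D-1}$, we also have

$$
\alpha^{3N_{D-1}^4}\ge1/N_D.\tag{4}
$$

By Lemma A.1, every selected feature has $I_j(g)\ge N_D^{-2}$. Hence there are at most $NN_D^2\le N_D^3$ of them. ∎

#### Part 3: Necessity, size and interventions

Take $N$ as in Theorem 4.3. By Lemma A.1 and (4), each $j\in S_{\rm CE}$ has $\pi_j\ge\alpha^RCE_j^R\ge\tau$. Thus $S_{\rm CE}\subseteq S_{\rm POC}$.

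Since $N_{\ell+1}^{15}\le\exp(N_\ell^{15})$, induction gives $N_\ell^{15}\le\exp_\ell(N^{15})$. The stated bounds follow from $|S_{\rm POC}|\le K/\tau\le N_D^3$ and $R\le N_{D-1}^{15}$.

Now let $S\supseteq S_{\rm CE}$. If $|\omega|\le r$, then $I(f_{t,\omega})\le\alpha^{-r}K\le N$. Also $R_0+r\le3N_{D-1}^4$. Proposition A.4 and Lemma A.1 therefore give

$$
\big\|f_{t,\omega}-\mathbb E[f_{t,\omega}\mid Z_{S\cap[1,t]}]\big\|_2\le1/N.\tag{5}
$$

Taking $t=p$ and $\omega$ empty proves condition 1 of Definition 3.1.

For condition 2, let $\omega$ assign the features $w_1<\dots<w_s$, where $s\le r$. Let $\omega_{>k}$ be its restriction to $w_{k+1},\dots,w_s$. Define

$$
\lambda_k=\prod_{l\le k,\ w_l\in S}\frac{\mathbf 1\{Z_{w_l}=\omega_{w_l}\}}{\mathbb P(Z_{w_l}=\omega_{w_l}\mid Z_{S\cap[1,w_l)})}\le\alpha^{-k},\qquad B_k=\mathbb E\big[\lambda_kY^{\omega_{>k}}\big].
$$

Then $B_0=\mathbb EY^\omega$ and $B_s=\mu_S(\omega)$. Fix $k$ and write

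$$
w=w_k,\qquad a=\omega_w,\qquad m_b=f_{w-1,(w=b,\,\omega_{>k})},\qquad q_b=\mathbb P(Z_w=b\mid Z_{<w}).
$$

We have $B_{k-1}=\mathbb E[\lambda_{k-1}m_a]$. There are two cases.

If $w\notin S$, then $B_k=\mathbb E[\lambda_{k-1}\sum_bq_bm_b]$. Hence

$$
|B_k-B_{k-1}|\le\alpha^{-k}CE_w^R\le\alpha^{-r}/N.
$$

If $w\in S$, let $\bar q$ and $\bar m$ be the conditional means of $q_a$ and $m_a$ given $Z_{S\cap[1,w)}$. Then $B_k=\mathbb E[\lambda_{k-1}(q_a/\bar q)m_a]$. The weight $\lambda_{k-1}$ is a function of $Z_{S\cap[1,w)}$, and $q_a/\bar q-1$ has conditional mean zero. By (5),

$$
|B_k-B_{k-1}|=\big|\mathbb E[\lambda_{k-1}(q_a/\bar q-1)(m_a-\bar m)]\big|\le\alpha^{-r}/N .
$$

Summing over $k$ gives $|\mathbb EY^\omega-\mu_S(\omega)|\le r\alpha^{-r}/N\le\varepsilon$. ∎

### A.3 Proof of Theorem 4.6

**Notations.** Let $w$ be a sufficiently large multiple of $4$. A *block* consists of $w$ bits. It is *marked* if it has exactly $3w/4$ ones, and *heavy* if it has exactly $3w/4+1$ ones.

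Let $\nu$ be the probability that a uniform block is marked. Then $2^{-w}\le\nu\le e^{-w/8}$, the upper bound by Hoeffding's inequality. A uniform block is heavy with probability $\nu'\in[\nu/4,\nu]$. Put $h=\lfloor\log_2(1/\nu)\rfloor\le w$ and $m=2^h$, so that $1/2<m\nu\le1$.

For a bit $B$ and an observation $X$, the *advantage* is $\mathbb E\big|\mathbb E[(-1)^B\mid X]\big|$. It equals one minus twice the smallest error probability in guessing $B$ from $X$. For independent pairs $(B_i,X_i)$, the advantage for $\bigoplus_iB_i$ is the product of the individual advantages.

#### Part 1: One gadget

A *gadget* takes a key $x\in\{0,1\}^h$ and has $m$ blocks, indexed by $v\in\{0,1\}^h$. Each bit in block $v$ equals

$$
\mathbf 1\big\{U\le\tfrac12+\tfrac14\mathbf 1\{v=x\}\big\},
$$

with its own uniform noise $U$. The *output* is the parity of the number of marked blocks whose index has Hamming distance at least $2$ from $x$.

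**Lemma A.5.** *If the key is uniform and unobserved, the advantage for the output given all the bits is at most $1-1/(200w)$.*

*Proof.* Let $\mathcal E$ be the event that block $x$ is the only marked block and some block at distance at least $2$ from $x$ is heavy.

Since $3w/4$ is the mode of $\mathrm{Bin}(w,3/4)$, block $x$ is marked with probability at least $1/(w+1)$. Requiring exactly one of the other blocks to be heavy gives, for large $w$,

$$
\mathbb P(\mathcal E)\ge\frac{(m-h-1)\,\nu'\,(1-2\nu)^m}{w+1}\ge\frac{e^{-3}}{16(w+1)}\ge\frac1{400w}.
$$

Take a configuration $z$ of the bits that can occur on $\mathcal E$. Let $u$ index its unique marked block, and let $v$ index a heavy block at distance at least $2$ from $u$. The output is $0$ if the key is $u$, and $1$ if the key is $v$.

The likelihood of a key is proportional to $3^{\text{number of ones in its block}}$, so $\mathbb P(z,x=v)=3\,\mathbb P(z,x=u)$. Any guess at $z$ therefore incurs error mass at least $\mathbb P(z,x=u)=\mathbb P(z,\mathcal E)$. Summing over $z$ shows that the error probability is at least $\mathbb P(\mathcal E)$. ∎

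#### Part 2: The network

Let $w_D$ be the largest multiple of $4$ with $3w_D^3\le K$, and put $w_{\ell-1}=4\lfloor e^{w_\ell/32}\rfloor$. Level $\ell$ uses block length $w_\ell$, with corresponding parameters $\nu_\ell,h_\ell,m_\ell$. We choose $K_0$ so that every $w_\ell$ is large enough for the estimates below.

A *level-1 module* has $w_1^2m_1$ uniform blocks and $w_1$ extra fair bits, all in tier 1. Its output is the parity of the number of marked blocks plus the sum of the extra bits.

For $\ell\ge2$, a *level-$\ell$ module* has $w_\ell^2$ gadgets, whose bits are features in tier $\ell$. Each bit of each key is the output of a separate level-$(\ell-1)$ module. The output of the level-$\ell$ module is the XOR of the outputs of its gadgets.

Keys and outputs are computed inside the mechanisms and are not features. Let $Y$ be the output of one level-$D$ module. Within tier 1, number the extra bits last. This is a threshold model with $D$ tiers, and it satisfies (A2) with $\alpha=1/4$.

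#### Part 3: Few actual causes

Let $a_\ell$ be the expected number of actual causes of the output of a level-$\ell$ module. We show that $a_\ell\le3w_\ell^3$.

Flipping a given bit of a uniform block changes whether it is marked with probability at most $2\nu$. Hence $a_1\le2w_1^3+w_1\le3w_1^3$.

Let $\ell\ge2$, and drop the subscript $\ell$ from the parameters. In each gadget, the block indexed by the key is not counted and the others are uniform. So the bits in tier $\ell$ contribute at most $w^2\cdot mw\cdot2\nu\le2w^3$.

Now suppose that a feature in a submodule is an actual cause, with some set of features held fixed. The flip must change the output of that submodule, so the feature is also an actual cause of that output. Exactly one key changes, from $x$ to a neighbor $x'$.

Whatever is held fixed, only blocks $x$ and $x'$ of this gadget can change, and neither is counted under either key. The two sets of counted indices differ only at distance $1$ or $2$ from $x$. So the output can change only if a block at distance $1$ or $2$ from $x$ is factually marked. Given all noises in the earlier tiers, this has probability at most $h^2\nu$.

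There are $w^2h$ submodules. Therefore

$$
a_\ell\le2w^3+w^2h^3\nu\,a_{\ell-1}\le2w^3+192\,w^5e^{-w/32}\le3w^3 .
$$

This proves (a).

#### Part 4: Unpredictability

Put $s=w_1^2m_1/2$. Let $\delta_\ell$ be the largest advantage for the output of a level-$\ell$ module, over all observed sets that contain at most $s$ block bits from tier 1. All other features may be observed.

At level 1, at least $s$ blocks are entirely unobserved. Hence $\delta_1\le(1-2\nu_1)^s\le e^{-w_1^2/2}$.

At level $\ell\ge2$, replace the output of each submodule by an independent fair bit, keeping its observed features. Each replacement costs at most $\delta_{\ell-1}/2$ in total variation, and there are at most $w_\ell^3$ independent submodules. Afterwards the keys are uniform and independent of the observations in earlier tiers, so Lemma A.5 applies independently to the $w_\ell^2$ gadgets. Thus

$$
\delta_\ell\le e^{-w_\ell/200}+w_\ell^3\,\delta_{\ell-1}.
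$$

Since $w_{\ell-1}$ is exponential in $w_\ell$, induction gives $\delta_\ell\le2e^{-w_\ell/200}$. In particular, $\delta_D\le0.02$. Every predictor that sees at most $s$ block bits from tier 1 therefore errs with probability at least $0.49$.

It remains to bound $s$ from below. The numbers $y_\ell=w_\ell/64$ satisfy $y_{\ell-1}\ge e^{y_\ell}$ and $y_D\ge cK^{1/3}$. Hence

$$
w_1>\exp_{D-1}(cK^{1/3}),\qquad s\ge m_1\ge\tfrac12e^{w_1/8}\ge\exp_D(cK^{1/3}).
$$

Next, since $w_\ell^4\le w_{\ell-1}$, downward induction shows that there are at most $w_\ell$ modules of level $\ell$. Tier $\ell$ thus has at most $2w_\ell^4m_\ell$ features. These bounds at least halve from each tier to the next, so $p\le4w_1^4m_1=8w_1^2s$. Also $w_1\le8\log(2m_1)\le8\log p$. Thus $s\ge p/(512\log^2p)$, which completes (b).

Finally, let $j$ be a block bit in tier 1, and let $\omega$ assign fewer than $w_1$ later features. Some extra bit in the level-1 module of $j$ is neither assigned by $\omega$ nor part of $Z_{<j}$. Given $Z_{<j}$, the output of that module is therefore a fair bit, independent of all noises outside the module, whichever value is given to $Z_j$.

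The rest of the network depends on the module only through its output. Hence $CE_j^R=0$ for $R<w_1$. The set in (c) thus contains no block bit from tier 1, which proves (c). ∎

### A.4 Proof of Theorem 5.1

Choose $\zeta>0$ so that

$$
3\zeta(R+2)(2/\sqrt\alpha)^{R+1}=\frac1{10N_D}.
$$

For $|\omega|\le R+1$, Lemma A.1 gives $I(f_{t,\omega})\le K\alpha^{-R-1}$. Apply Proposition A.4 with parameter $\max\{40,K\alpha^{-R-1},1/\zeta\}$. It yields a number $J$, independent of $p$, such that every such $f_{t,\omega}$ is within $\zeta$ of $\mathcal J_t$ in $L^2$.

Consider the variables $\mathbf 1\{Z_Q=z_Q\}$ and $Y\mathbf 1\{Z_Q=z_Q\}$, over all sets $Q$ of at most $2J$ features and all values $z_Q$. By Hoeffding's inequality and a union bound, if $n\ge C\log(p/\delta)$, then with probability at least $1-\delta$ all their sample means are accurate to $\zeta^2\alpha^{2J}/3$.

We work on this event. The sample means of the following variables are then accurate to $\zeta^2$:

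- $\psi^2-2\varphi\psi$, for all $\psi\in\mathcal J_p$ and $\varphi\in\mathcal J_p\cup\{Y\}$;
- $|\psi-\varphi|$, for all $\psi,\varphi\in\mathcal J_p$.

Consequently, for every such response $\varphi$, a least-squares fit $\hat\psi\in\mathcal J_t$ satisfies

$$
\big\|\hat\psi-\mathbb E[\varphi\mid Z_{\le t}]\big\|_2^2\le\min_{\psi\in\mathcal J_t}\big\|\psi-\mathbb E[\varphi\mid Z_{\le t}]\big\|_2^2+2\zeta^2.\tag{6}
$$

Let $e_s$ be the largest value of $\|\hat f_{t,\omega}-f_{t,\omega}\|_2$ over all $t$ and $|\omega|=s$. By (6), $e_0\le3\zeta$.

For $\omega=(w=a,\omega')$, we have $f_{t,\omega}=\mathbb E[f_{w,\omega'}(Z_{<w},a)\mid Z_{\le t}]$. By overlap, the response $\varphi=\hat f_{w,\omega'}(Z_{<w},a)$ in Step 2 satisfies

$$
\|\mathbb E[\varphi\mid Z_{\le t}]-f_{t,\omega}\|_2\le e_{s-1}/\sqrt\alpha.
$$

Then (6) and the triangle inequality give $e_s\le2e_{s-1}/\sqrt\alpha+3\zeta$. Hence $e_s\le1/(10N_D)$ for all $s\le R+1$. Taking $t=0$ proves the claim about $\hat f_{0,\omega}$.

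It also follows that, for every $j$,

$$
|\widehat{CE}_j-CE_j^R|\le\frac2{10N_D}+\zeta^2\le\frac1{4N_D}.
$$

Thus $S_{\rm CE}\subseteq\hat S$, and $\hat S$ is $(\varepsilon,r)$-sufficient by Theorem 4.3. Every $j\in\hat S$ has $CE_j^R\ge1/(2N_D)$, so $\pi_j\ge\tau/2$ by Lemma A.1 and (4).

Finally, there are at most $(p+1)(1+p/\alpha)^{R+1}$ regressions. Each is solved by enumerating the sets of at most $J$ features and taking cell means. This gives the running time. ∎
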